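# Strong Coordination of Balanced Targets over Arbitrary Multiple-Access Channels with a Cribbing Encoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strong coordination over a discrete memoryless multiple-access channel (MAC) in which one encoder cribs non-causally from the other. This is the model of Ramachandran, Oechtering and Skoglund, taken without decoder side information. For a class of targets that we call *balanced*, and given enough shared randomness, we find a single-letter formula for the number of source symbols that can be coordinated per channel use. The formula holds on every MAC. A function of the sources is balanced if it is independent of the cribbed encoder's source given their common part, and functions need no shared randomness. For every unbalanced function, we prove that the channel quantities in the formula do not order MACs by performance. We then show that the known inner bound, even applied to blocks of arbitrary length, can fall short by an arbitrarily large factor. Finally, non-causal cribbing can strictly outperform causal cribbing. Its gain over strictly causal cribbing is at most a factor of two, and that constant is sharp.

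## I. Introduction

In *strong coordination* [2], [3], the nodes of a network must produce sequences whose joint law is close in total variation to a prescribed i.i.d. law. Ramachandran, Oechtering and Skoglund [1] posed this problem for a noisy MAC in which Encoder 1 sees the entire channel input of Encoder 2. They gave an inner bound, and an example on noiseless links where cribbing helps. Their converse, like those in [4] and [5], concerns encoders that do not crib. This leaves open how far their scheme is from optimal.

With cribbing, exact results on general MACs are known for independent messages [7] and for lossless transmission of both sources [8]. In these problems the decoder learns everything that Encoder 2 has to say. Coordination differs because part of that information may be intended for Encoder 1 alone. Function computation with cooperating encoders has been studied on noiseless links [10]–[12]. Channel simulation and computation over noisy channels have been studied without cribbing in [6] and [9].

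Our closest technical predecessor is the capacity theorem of Liu, Marić, Goldsmith and Shamai [13] for a cognitive Z-interference channel. We use their combination of superposition and Gel'fand–Pinsker coding [14], and their twofold use of a telescoping identity in the converse. We combine these with Orlitsky–Roche coding [15] and with Tuncel's idea [16] of using side information within channel decoding.

**Main Contributions.** All results assume that the decoder has no side information.

- We give an achievable rate for every target and every MAC (Theorem 1). It is optimal for balanced targets when shared randomness is sufficient (Theorem 2). To our knowledge, this was not known on a general MAC even for the example in [1].
- Among deterministic targets, the balanced ones are exactly those whose capacity is a monotone function of the channel region in our formula (Theorem 3).
- The inner bound of [1], together with all its multi-letter extensions, can lose an unbounded factor (Proposition 1).
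- Non-causal cribbing can be strictly better than causal cribbing (Proposition 2), although the two are equivalent for independent messages [7].

## II. System Model

All alphabets are finite, logarithms are binary, and $X_{\sim i}$ is a sequence with its $i$th entry removed. The target is $q_{X_1X_2Y}$, where $Y$ is not independent of $(X_1,X_2)$. The MAC is $p(\tilde y|\tilde x_1,\tilde x_2)$. We let the source and channel blocklengths differ; in [1] they are equal.

**Definition 1.** In a $(k,n)$ *code*, the sources $(X_1^k,X_2^k)$ are i.i.d. with law $q_{X_1X_2}$. Encoder $j$ shares with the decoder a uniform key $K_j\in[1:2^{kR_{0j}}]$. The keys are independent of each other and of the sources. The code consists of randomized maps
$$p(\tilde x_2^n|x_2^k,k_2),\qquad p(\tilde x_1^n|x_1^k,k_1,\tilde x_2^n),\qquad p(y^k|\tilde y^n,k_1,k_2).$$

**Definition 2.** A rate $\kappa$ is *achievable* if, for some key rates, there are $(k,n)$ codes with $k\to\infty$, $\liminf k/n\ge\kappa$ and
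$$\big\|p_{X_1^kX_2^kY^k}-q^{(k)}_{X_1X_2Y}\big\|_1\to0 ,$$
where $q^{(k)}$ is the product law. The *coordination capacity* $\kappa^*$ is the supremum of the achievable rates.

Two random variables describe the target. The first is the law to be sampled,
$$\Theta=q_{Y|X_1X_2}(\cdot|X_1,X_2).$$
The second is the common part $G$ of $X_2$ and $Y$ [17]. It is the connected component containing $X_2$ in the bipartite graph with edges $\{(x_2,y):q(x_2,y)>0\}$. Under $q$, each of $X_2$, $Y$ and $\Theta$ determines $G$.

Call $x_1$ *compatible* with $x_2,x_2'$ if $q(x_1,x_2)q(x_1,x_2')>0$.

**Definition 3.** The target is *balanced* if the following hold.

- **(B1)** $I(\Theta;X_2|G)=0$.
- **(B2)** For all $x_2,x_2'$, if $q(\cdot|x_1,x_2)$ and $q(\cdot|x_1,x_2')$ differ for some compatible $x_1$, then they have disjoint supports for some compatible $x_1$.

For a function $Y=f(X_1,X_2)$, condition (B2) is automatic and (B1) reads $I(Y;X_2|G)=0$. Balanced targets include:

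- the selection function $Y=X_{1B}$ of [1, Example 1];
- every function that determines $X_2$, for arbitrary sources;
- every function of a group difference $X_1-X_2$ that is independent of $X_2$, such as the modulo-two sum of a doubly symmetric pair, or the Hamming distance of independent uniform strings;
- randomized targets such as $Y=(D_B,D'_B\oplus N)$, where $X_1=(D,D')$ consists of independent fair bits, $X_2=B$ is an independent index, and $N$ is independent noise.

## III. Main Results

For the target, define
$$a=I(\Theta;Y|G),\qquad e=\min I(V;X_2|X_1,G).$$
The minimum is over Markov chains $V\to X_2\to X_1$ with $H(\Theta|V,X_1,G)=0$, and $|\mathcal V|\le|\mathcal X_2|+1$ suffices. Put
$$\mathbf s=\big(a,\ H(G),\ H(G)+e,\ H(G|X_1)+e\big).$$

For the MAC, each p.m.f. $p(u_0,u_1,\tilde x_1,\tilde x_2)\,p(\tilde y|\tilde x_1,\tilde x_2)$ defines a vector $\mathbf c$ by
$$
\begin{aligned}
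c_1&=I(U_1;\tilde Y|U_0)-I(U_1;\tilde X_2|U_0), & c_2&=I(U_0;\tilde Y),\\
c_3&=I(U_0;\tilde Y)+H(\tilde X_2|U_0), & c_4&=H(\tilde X_2).
\end{aligned}
$$
Let $\mathcal C(p)$ be the set of nonnegative vectors that are coordinatewise at most some such $\mathbf c$.

By the support lemma [19], it suffices to take $|\mathcal U_0|\le|\tilde{\mathcal X}_1||\tilde{\mathcal X}_2|+2$ and $|\mathcal U_1|\le|\tilde{\mathcal X}_1||\tilde{\mathcal X}_2|$. First reduce $U_0$, preserving the input law, $H(\tilde Y|U_0)$, $H(\tilde X_2|U_0)$ and $c_1$. Then reduce $U_1$ separately for each $u_0$, preserving the conditional input law and $c_1$. The vectors $\mathbf c$ therefore form a compact set. Define
$$\kappa_0=\max\{\kappa:\kappa\mathbf s\in\mathcal C(p)\}.$$

**Theorem 1 (Achievable Rate).** *For every target and every MAC, each $0<\kappa<\kappa_0$ is achieved by a sequence of $(\lceil\kappa n\rceil,n)$ codes, $n=1,2,\dots$. Any $R_{01}>H(Y|X_1,X_2)$ suffices, with $R_{02}=0$. If $Y$ is a function of the sources, neither key is needed.*

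The variable $U_0$ carries what all three terminals decode. The rest of $\tilde X_2$ informs Encoder 1 and interferes at the decoder. Encoder 1 precodes against this interference using $U_1$.

**Theorem 2 (Tight Characterization for Balanced Targets).** *For every balanced target and every MAC,*
$$\kappa^*=\kappa_0 .$$
*For every unbalanced function and every MAC,*
$$\kappa_0\le\kappa^*\le\kappa_0\,\frac{H(Y|G)}{H(Y|X_2)}.$$

The denominator is positive, since a function of $X_2$ alone is balanced.

For a balanced function, the key-rate region with cribbing defined in [1] is thus the whole nonnegative quadrant if $\kappa_0>1$, and empty if $\kappa_0<1$. We do not decide the boundary case $\kappa_0=1$. Nor do we find the least key rates for randomized targets.

Every p.m.f. above satisfies
$$c_1\le I(U_1;\tilde Y|U_0,\tilde X_2)\le I(\tilde X_1;\tilde Y|\tilde X_2).\tag{1}$$
On a deterministic MAC, equality holds for constant $U_0$ and $U_1=\tilde Y$. For a deterministic MAC and a balanced target with constant $G$, Theorem 2 therefore becomes
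$$\kappa^*=\max_{p(\tilde x_1,\tilde x_2)}\min\left\{\frac{H(\tilde Y|\tilde X_2)}{a},\frac{H(\tilde X_2)}{e}\right\},\tag{2}$$
where the second term is omitted if $e=0$.

For instance, [1, Example 1] has $a=e=1$. On the binary multiplier MAC, its capacity is $\max_\pi\min\{\pi,h(\pi)\}\approx0.773$, where $h$ is binary entropy.

**Theorem 3 (Necessity of Balance for Functions).** *Let $Y=f(X_1,X_2)$. The following are equivalent.*

1. *The target is balanced.*
2. *For all MACs $p$ and $p'$, the inclusion $\mathcal C(p)\subseteq\mathcal C(p')$ implies $\kappa^*(p)\le\kappa^*(p')$.*

## IV. Examples: What a Cribbing Encoder Can Gain

The first example measures the loss in [1, Theorem 1]. Say that this theorem *certifies* $(k,n)$ if its conditions hold for some key rates when $k$ source symbols and $n$ channel uses are treated as single letters.

**Example 1.** Let $m\ge5$, and let $X_2=B$ be uniform on $[1:m]$. Obtain $B'$ from $B$ through a channel with strictly positive entries, close enough to the identity that $H(B|B')\le1/2$. Let $D_1,\dots,D_m$ be fair bits, independent of each other and of $(B,B')$. Set
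$$X_1=(D_1,\dots,D_m,B'),\qquad Y=D_B .$$
The MAC is $\tilde Y=(\tilde X_1,\tilde X_2)$, with $|\tilde{\mathcal X}_1|=4$ and $|\tilde{\mathcal X}_2|=2$.

**Proposition 1.** *In Example 1, $\kappa^*=2$, and no key is needed. However, [1, Theorem 1] certifies no pair with $k=n$, and every pair it certifies satisfies*
$$k/n\le \frac{2}{\log m-1}.$$

*Proof.* Since $Y$ is independent of $B$, the target is balanced and $G$ is constant. We have $a=1$, and $V=B$ gives $e\le1/2$. Hence (2) gives $\kappa^*=2$. The other claims are proved in Appendix A. ∎

Selection functions were already known to give unbounded gains over no cooperation [12, Example 1]. Proposition 1 compares two schemes that both crib.

Next, let $\kappa^*_{\rm c}$ be the capacity when $\tilde X_{1i}$ may depend on $\tilde X_2^n$ only through $\tilde X_2^i$ (causal cribbing). Define $\kappa^*_{\rm sc}$ likewise with $\tilde X_2^{i-1}$ (strictly causal cribbing). Both encoders still see their whole source blocks.

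**Example 2.** Let $X_2=B$ be uniform on $[1:m]$. Let $X_1=(D_0,D_1,\dots,D_m)$, where $D_0$ is uniform on $\{0,1\}^t$ and the other entries are fair bits. All these variables are independent. Set $Y=(D_0,D_B)$.

**Proposition 2.** *Every target and every MAC satisfy $\kappa^*_{\rm sc}\le\kappa^*_{\rm c}\le\kappa^*\le2\kappa^*_{\rm sc}$. In Example 2, the following hold.*

1. *If $m=2^{t+1}$ and the MAC is the binary modulo-two adder, then*
$$\kappa^*=\frac1{t+1},\qquad \kappa^*_{\rm sc}\le\frac1{2t+1}.$$
2. *If $m=3^{t+1}$ and $\tilde Y=\tilde X_1+\tilde X_2 \bmod 3$, with $\tilde X_1\in\{0,1\}$ and $\tilde X_2\in\{0,1,2\}$, then*
$$\kappa^*=\frac1{t+1},\qquad \kappa^*_{\rm c}\le\frac{\log15}{(t+1)\log18-1}.$$

The first case shows that the factor two is sharp for strictly causal cribbing. In the second, $\kappa^*_{\rm c}<\kappa^*$ for every $t\ge3$.

*Proof.* Any $(k,n)$ code yields a strictly causal $(k,2n)$ code. Encoder 2 sends its input twice, and the original code runs during the second transmission.

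In Example 2, $Y$ is independent of $B$ and $a=t+1$. Any two values of $B$ give different outputs for some $x_1$. An admissible $V$ must therefore determine $B$, so $e=\log m$. Both values of $\kappa^*$ now follow from (2). The upper bounds are proved in Appendix B. ∎

## V. Proof of Theorem 1

We use two published results for i.i.d. sources.

- **Computing with side information [15].** Suppose an encoder sees $X$ and a decoder sees $Z$. The decoder can compute $\phi(X,Z)$ with vanishing block error at any rate above $\min I(V;X|Z)$. The minimum is over $V\to X\to Z$ with $H(\phi(X,Z)|V,Z)=0$.
- **Channel synthesis [3, Theorem II.1].** A channel from $X$ to $Y$ can be synthesized with vanishing total variation at any message rate above $I(X;Y)$ and any key rate above $H(Y|X)$.

Fix $\kappa<\kappa'<\kappa_0$, let $k=\lceil\kappa n\rceil$, and choose a p.m.f. with $\kappa_0\mathbf s\le\mathbf c$. Define rates per channel use by
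$$(\rho_0,\rho_1,\rho_2,\rho_L)=\kappa'\big(H(G),\,a,\,e,\,H(G|X_1)\big).$$
Write $x\prec y$ to mean that $x=0$ or $x<y$. Then
$$\rho_1\prec c_1,\qquad\rho_0\prec c_2,\qquad\rho_0+\rho_2\prec c_3,\qquad\rho_L+\rho_2\prec c_4.\tag{3}$$

**Source Coding Protocol.** We first construct three messages and a list, assuming ideal delivery.

1. Encoder 2 describes $G^k$ almost losslessly by a message $M_0$ of rate $\rho_0$.
2. Encoder 1 lists the indices $m_0$ of all sequences $g^k$ conditionally typical with $X_1^k$. This list $\mathcal L$ has at most $2^{n\rho_L}$ entries. It contains $M_0$ with probability tending to one.
3. By [15], Encoder 2 forms a message $M_2$ of rate $\rho_2$ such that $(M_2,X_1^k,G^k)$ determines $\Theta^k$ with vanishing error.
4. From $(\Theta^k,K_1)$, Encoder 1 forms a message $M_1$ of rate $\rho_1$. The decoder synthesizes $Y^k$ from $(M_1,K_1,G^k)$.

For step 4, apply [3] to the channel from $\Theta$ to $Y$, separately on the positions where $G_i=g$. For any $\delta>0$, there are at most $k(q(g)+\delta)$ such positions with high probability. Encoder 1 pads them to this length with dummy samples from $q(\theta|g)$. As $\delta\to0$, the total rates per source symbol can approach $a$ and $H(Y|\Theta)=H(Y|X_1,X_2)$. For a function, ordinary lossless coding replaces [3].

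In this ideal protocol, $Y^k$ depends on the sources only through $\Theta^k$. Closeness of the law of $(\Theta^k,Y^k)$ to the target thus gives the condition in Definition 2.

A message of rate zero can be omitted. This is clear when $H(G)=0$ or $a=0$. When $e=0$, a minimizing $V$ gives
$$H(\Theta|X_1,G)=I(V;\Theta|X_1,G)=0.$$
When $H(G|X_1)=0$, a one-element list suffices.

**Channel Coding Protocol.** Split $M_2$ into $(M',M'')$, with rates $\rho'+\rho''=\rho_2$ such that
$$\rho_0+\rho'\prec I(U_0;\tilde Y),\qquad\rho''\prec H(\tilde X_2|U_0).\tag{4}$$
If $\rho_2>0$, take $\rho'=\lambda(c_2-\rho_0)$ and $\rho''=\lambda(c_3-c_2)$, where $\lambda=\rho_2/(c_3-\rho_0)<1$.

If $\rho_1=0$, make $U_1$ constant and omit the steps involving $m_1$ and $l$ below. Otherwise choose $\tilde\rho$ with
$$I(U_1;\tilde X_2|U_0)<\tilde\rho<I(U_1;\tilde Y|U_0)-\rho_1.\tag{5}$$

For each $j=(m_0,m')$, draw a cloud center $u_0^n(j)$ i.i.d. from $p(u_0)$. Given this center, independently draw:

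- words $\tilde x_2^n(j,m'')$ from $\prod_i p(\tilde x_{2i}|u_{0i})$;
- words $u_1^n(j,m_1,l)$, $l\in[1:2^{n\tilde\rho}]$, from $\prod_i p(u_{1i}|u_{0i})$.

Encoder 2 transmits $\tilde x_2^n(j,m'')$. Encoder 1 finds the unique $(m_0,m',m'')$ with $m_0\in\mathcal L$ whose word equals the cribbed sequence. It recovers $G^k$ and $\Theta^k$, and forms $M_1$.

Encoder 1 then chooses $l$ so that $u_1^n(j,M_1,l)$ is jointly typical with $(u_0^n,\tilde x_2^n)$. It draws its input from $\prod_i p(\tilde x_{1i}|u_{0i},u_{1i},\tilde x_{2i})$.

The decoder finds the unique cloud center typical with $\tilde y^n$. It then finds the unique $m_1$ for which some $u_1^n(j,m_1,l)$ is typical with both. Finally, it performs step 4.

**Analysis of Rate Constraints.** Fix the three messages and a list containing $m_0$, and average over the codebook. Below, $\delta$ tends to zero with the typicality parameter.

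The transmitted pair $(u_0^n,\tilde x_2^n)$ is typical with probability tending to one. Given such a pair, the probability that another admissible index has the same word is at most
$$(2^{n\rho''}-1)\,2^{-n(H(\tilde X_2|U_0)-\delta)}+(2^{n(\rho_L+\rho_2)}-1)\,2^{-n(H(\tilde X_2)-\delta)}.$$
The first term covers the same cloud, and the second covers the other clouds. Both vanish by (3) and (4).

For the remaining errors, we may therefore give Encoder 1 the true indices. We use the covering, conditional typicality and packing lemmas [19].

- A suitable $l$ exists with high probability, by the left inequality in (5). The chosen words are then jointly typical with $\tilde Y^n$ with high probability.
- Wrong cloud centers are independent of $\tilde Y^n$. By (4), none is typical with it, with high probability.
- Given the true center, words with a wrong $m_1$ are independent of $\tilde Y^n$. The right inequality in (5) excludes them.

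These bounds are uniform in the messages and the list. In the ideal protocol, those variables are independent of the channel codebook. Some fixed codebook therefore has vanishing error under their actual joint law.

The real and ideal protocols can be coupled to agree unless a source or channel coding error occurs. This proves Theorem 1. ∎

## VI. Converse Proof of Theorem 2

Consider codes achieving $\kappa>0$, with total variation $\epsilon\to0$. Write $K=(K_1,K_2)$; the key sizes play no role. Every code satisfies the Markov chain
$$X_2^k\to(X_1^k,K,\tilde X_2^n)\to Y^k.\tag{6}$$
In other words, a party holding Encoder 1's observations and both keys can simulate the channel and the decoder. We first use this to bound what the crib must carry, following the Wyner–Ziv converse [19].

**Lemma 1.** *Under (B2),*
$$I(\tilde X_2^n;X_2^k|X_1^k,G^k,K)\ge ke-o(k).$$

*Proof.* Put $V_i=(\tilde X_2^n,K,X_2^{i-1},X_{1\sim i},G_{\sim i})$. The sources are i.i.d. and independent of $K$, so the left side equals
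$$\sum_{i=1}^k I(V_i;X_{2i}|X_{1i},G_i).$$
We have $V_i\to X_{2i}\to X_{1i}$. By (6), also $X_{2i}\to(V_i,X_{1i})\to Y_i$. The event $q(Y_i|X_{1i},X_{2i})=0$ has probability at most $\epsilon$.

Choose a uniform time index and include it in $V$. The sum becomes $kI(V;X_2|X_1,G)$. Choosing the best output for each $(v,x_1)$ gives a map $\psi$ with
$$\Pr\{q(\psi(V,X_1)|X_1,X_2)=0\}\le\epsilon.\tag{7}$$

Both $H(X_2|V,X_1,G)$ and the minimum over $\psi$ of the probability in (7) are averages of continuous functions of $p(x_2|v)$. The support lemma preserves them, and the law of $X_2$, with $|\mathcal V|\le|\mathcal X_2|+1$.

Take a subsequence attaining the limit inferior of $I(V;X_2|X_1,G)$. Pass to a further subsequence on which $p(v|x_2)$ converges and $\psi$ is fixed. In the limit, the probability in (7) is zero.

Suppose $p(v|x_2)p(v|x_2')>0$ in this limit. For every compatible $x_1$, the symbol $\psi(v,x_1)$ lies in the supports of both $q(\cdot|x_1,x_2)$ and $q(\cdot|x_1,x_2')$. By (B2), these two laws are equal for every compatible $x_1$. Thus $(V,X_1)$ determines $\Theta$, and the limiting mutual information is at least $e$. ∎

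Let $Z=(G^k,K)$, and let $T$ be independent and uniform on $[1:n]$. Define
$$U_0=(Z,\tilde Y^{T-1},\tilde X_{2,T+1}^n,T),\qquad U_1=\Theta^k,$$
and take the channel inputs and output at time $T$. The channel is memoryless and there is no feedback, so this p.m.f. has the required form. Let $\mathbf c$ be its vector.

For any random variable $A$, we have the telescoping identity [13], [20]
$$
H(\tilde Y^n|A)-H(\tilde X_2^n|A)=\sum_{i=1}^n\Big[H(\tilde Y_i|A,\tilde Y^{i-1},\tilde X_{2,i+1}^n)-H(\tilde X_{2i}|A,\tilde Y^{i-1},\tilde X_{2,i+1}^n)\Big].\tag{8}
$$
Indeed, the $i$th summand equals $H(\tilde Y^i,\tilde X_{2,i+1}^n|A)-H(\tilde Y^{i-1},\tilde X_{2,i}^n|A)$.

*First constraint.* Apply (8) with $A=Z$ and with $A=(Z,\Theta^k)$, and subtract:
$$nc_1=I(\Theta^k;\tilde Y^n|Z)-I(\Theta^k;\tilde X_2^n|Z).$$
Independence of the keys, data processing and continuity of entropy give
$$I(\Theta^k;\tilde Y^n|Z)=I(\Theta^k;\tilde Y^n,K|G^k)\ge I(\Theta^k;Y^k|G^k)\ge ka-o(k).$$
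Since $\tilde X_2^n$ is generated from $(X_2^k,K_2)$,
$$I(\Theta^k;\tilde X_2^n|Z)\le I(\Theta^k;X_2^k|Z)=kI(\Theta;X_2|G).$$
With $a'=a-I(\Theta;X_2|G)$, we obtain
$$nc_1\ge ka'-o(k).\tag{9}$$

*Second constraint.* The output $Y^k$ determines $G^k$ with error probability at most $\epsilon$. By Fano's inequality,
$$kH(G)-o(k)\le I(Z;\tilde Y^n)\le nH(\tilde Y)-nH(\tilde Y|U_0)=nc_2.\tag{10}$$

*Third constraint.* Lemma 1 gives $H(\tilde X_2^n|Z)\ge ke-o(k)$. Using the first inequality in (10), and then (8) with $A=Z$,
$$
\begin{aligned}
k(H(G)+e)-o(k)&\le I(Z;\tilde Y^n)+H(\tilde X_2^n|Z)\\
&=H(\tilde Y^n)-nH(\tilde Y|U_0)+nH(\tilde X_2|U_0)\\
&\le nc_3.
\end{aligned}\tag{11}
$$

*Fourth constraint.* By (6) and Fano's inequality, $H(G^k|X_1^k,K,\tilde X_2^n)=o(k)$. With Lemma 1, this gives
$$
\begin{aligned}
nc_4&\ge I(\tilde X_2^n;X_2^k|X_1^k,K)\\
&=I(\tilde X_2^n;G^k|X_1^k,K)+I(\tilde X_2^n;X_2^k|X_1^k,G^k,K)\\
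&\ge k\big(H(G|X_1)+e\big)-o(k).
\end{aligned}\tag{12}
$$

For a balanced target, $a'=a$. For a function, $a=H(Y|G)$ and $a'=H(Y|X_2)$. In either case, (9)–(12) and compactness yield
$$\kappa\,(a',s_2,s_3,s_4)\in\mathcal C(p).$$
If the target is balanced, this says $\kappa\le\kappa_0$. For an unbalanced function, $0<a'<a$, so $\kappa(a'/a)\mathbf s\in\mathcal C(p)$ and $\kappa\le\kappa_0a/a'$. Together with Theorem 1, this completes the proof. ∎

## VII. Proof of Theorem 3

Theorem 2 shows that the first statement implies the second. Now assume the second. We compare a MAC built from the function with a pair of deterministic links.

Fix a small $\eta>0$. Choose $\ell\ge1/\eta$ and a typical set $\mathcal T\subseteq\mathcal X_2^\ell\times\mathcal Y^\ell$ such that:

- each section $\mathcal T(x_2^\ell)$ has at most $2^{\ell(H(Y|X_2)+\eta)}$ elements;
- the projection $\mathcal T_Y$ has at most $2^{\ell(H(Y)+\eta)}$ elements;
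- $\Pr(\mathcal T^c)\,\lceil\ell\log|\mathcal Y|\rceil<\eta$.

The last condition holds for large $\ell$ because $\Pr(\mathcal T^c)$ decays exponentially. Set
$$L_1=\lceil2^{\ell(H(Y|X_2)+\eta)}\rceil+2,\qquad L_2=\lceil2^{\ell I(X_2;Y)}\rceil .$$

*The MAC $p$.* Encoder 2 inputs an element of $\mathcal X_2^\ell$. Encoder 1 inputs an index in $[1:L_1-2]$ or one of two special symbols. A special symbol passes to the output unchanged. An index $j$ produces the $j$th element of $\mathcal T(\tilde x_2)$, or the first special symbol if there is no such element.

Given $N$ source blocks of length $\ell$, Encoder 2 sends one block per channel use. For a typical block, Encoder 1 selects the correct function values. It flags each atypical block with a special symbol, and later sends its function values in binary using the special symbols. By the law of large numbers, $\lceil\eta N\rceil$ extra uses suffice with probability tending to one. Hence
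$$\kappa^*(p)\ge\ell/(1+\eta).$$

*The MAC $p'$.* Let $\tilde X_1\in[1:L_1]$, let $\tilde X_2=(J,J')$ with $J\in[1:L_2]$, and let $\tilde Y=(\tilde X_1,J)$. Choose the alphabet of $J'$ so that the logarithm of its size exceeds every coordinate of every point in $\mathcal C(p)$.

Take $\mathbf r\in\mathcal C(p)$. By (1), $r_1\le\log L_1$. Since $c_1+c_2\le H(\tilde Y)$, also
$$r_1+r_2\le\log(|\mathcal T_Y|+2)\le\log(L_1L_2).$$
On $p'$, use independent uniform inputs and $U_1=\tilde X_1$. Let $U_0$ consist of $J$ and a copy of $\tilde X_1$ erased with probability $r_1/\log L_1$. Then
$$c_1=r_1,\qquad c_2=\log(L_1L_2)-r_1\ge r_2,\qquad c_3,c_4\ge H(J').$$
Thus $\mathcal C(p)\subseteq\mathcal C(p')$. By assumption, $\kappa^*(p')\ge\ell/(1+\eta)$.

*Consequence for the target.* We apply the converse argument of Ahlswede and Körner [18] to codes on $p'$. Put $F_i=f(X_{1i},X_{2i})$ and $Q_i=(J^n,K,X_2^{i-1},F^{i-1})$. Then $Q_i\to X_{2i}\to F_i$, and
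$$
\begin{aligned}
\sum_i I(Q_i;X_{2i})&\le I(J^n,K;X_2^k,F^k)\le n\log L_2,\\
\sum_i H(F_i|Q_i)&\le H(F^k|J^n,K)\le n\log L_1+o(k).
\end{aligned}
$$
The last step is Fano's inequality. A uniform time index and the support lemma give $Q\to X_2\to Y$ with $|\mathcal Q|\le|\mathcal X_2|+1$ and
$$I(Q;X_2)\le I(X_2;Y)+O(\eta),\qquad H(Y|Q)\le H(Y|X_2)+O(\eta).$$

Let $\eta\to0$ and take a limit point. It satisfies
$$I(Q;X_2)\le I(X_2;Y)\le I(Q;Y).$$
Data processing forces equality throughout, so $I(Q;X_2|Y)=0$. Hence $p_{Q|X_2=x_2}=p_{Q|Y=y}$ whenever $q(x_2,y)>0$. This conditional law is therefore constant on each connected component, and
$$I(X_2;Y)=I(Q;X_2)=I(Q;G)\le H(G).$$
Since $I(X_2;Y)=H(G)+I(X_2;Y|G)$, the function is balanced. ∎

## Appendix A: Converse Proof of Proposition 1

Suppose [1, Theorem 1] certifies $(k,n)$. In this appendix, $X_j$, $\tilde X_j$ and $Y$ denote whole blocks, and $T,U_1,U_2$ are the auxiliaries of that theorem. Its conditions provide a p.m.f.
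$$q(x_1,x_2)\,p(t)\,p(u_2,\tilde x_2|x_2,t)\,p(u_1,\tilde x_1|x_1,\tilde x_2,t)\,p(y|u_1,u_2,\tilde x_1,\tilde x_2,t)$$
that reproduces the target exactly. Its first constraint reads
$$I(U_1;U_2,\tilde X_1,\tilde X_2|T)\ge I(U_1;X_1,\tilde X_2|T).\tag{13}$$

Put $C=(T,\tilde X_2)$, $E=(C,U_2)$ and $F=(U_1,\tilde X_1)$. Since $U_1\to(X_1,C)\to U_2$, the right side of (13) equals $I(U_1;X_1,\tilde X_2,U_2|T)$. Subtracting $I(U_1;U_2,\tilde X_2|T)$ from both sides gives $I(U_1;X_1|E)\le I(U_1;\tilde X_1|E)$. Therefore
$$I(F;X_1|E)\le I(U_1;\tilde X_1|E)+H(\tilde X_1|U_1,E)=H(\tilde X_1|E)\le2n.\tag{14}$$

We now count supports, as in [12, Example 1]. Let
$$\mathcal B_i(c)=\{b:\Pr(B_i=b|C=c)>0\}.$$
We claim that $(F,C)$ determines $D_{i,b}$ for every $i$ and every $b\in\mathcal B_i(C)$.

Suppose $x_1$ and $x_1'$ can produce the same value of $F$ given $c=(t,\tilde x_2)$. Choose $b^k$ with $b_i=b$, and $u_2$, such that $p(u_2,\tilde x_2|b^k,t)>0$. The source has full support. Hence both $(x_1,b^k)$ and $(x_1',b^k)$ occur with positive probability together with the same value of $(F,E)$. The output is generated from $(F,E)$ and is never wrong, so $d_{i,b}=d'_{i,b}$. This proves the claim.

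The bits $D_{i,b}$ are independent, uniform and independent of $E$. Consequently,
$$I(F;X_1|E)\ge\sum_{i=1}^k\mathbb E|\mathcal B_i(C)|.$$
On the other hand,
$$\sum_{i=1}^k\mathbb E\log|\mathcal B_i(C)|\ge H(B^k|C)\ge k\log m-n.$$
Jensen's inequality and (14) give $2n\ge km\,2^{-n/k}$.

With $\tau=n/k$, this says $m\le2\tau2^\tau$. For $m\ge5$, it excludes $\tau=1$. Since $\tau\le2^\tau$, it also gives $\tau\ge(\log m-1)/2$. ∎

## Appendix B: Converse Proof of Proposition 2

Consider a causal code for Example 2 on a deterministic MAC. Let $\Omega$ be the private randomness of Encoder 1, and put
$$A_i=(X_1^k,K,\Omega,\tilde X_2^{i-1}).$$
Then $A_i$ determines $\tilde Y^{i-1}$. Given $A_i$, the output $\tilde Y_i$ is a function of $\tilde X_{2i}$.

The decoder recovers $D_0^k$, so Fano's inequality gives
$$kt-o(k)\le I(X_1^k;\tilde Y^n|K)\le n\log|\tilde{\mathcal Y}|-\sum_{i=1}^nH(\tilde Y_i|A_i).\tag{15}$$
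The variable $\Omega$ is independent of $(X_1^k,K,\tilde X_2^n)$, and $G$ is constant. Lemma 1 therefore gives
$$k\log m-o(k)\le H(\tilde X_2^n|X_1^k,K)=\sum_{i=1}^nH(\tilde X_{2i}|A_i).\tag{16}$$

*First case.* With strictly causal cribbing, $A_i$ determines $\tilde X_{1i}$. On the modulo-two adder, it follows that $H(\tilde Y_i|A_i)=H(\tilde X_{2i}|A_i)$. Adding (15) and (16) yields
$$k(2t+1)-o(k)\le n.$$

*Second case.* Fix a value of $A_i$, and let $d_y$ be the number of inputs $\tilde x_2$ mapped to the output $y$. Then $d_y\le2$ and $\sum_yd_y=3$, so $\sum_yd_y^2\le5$. Conditionally on this value of $A_i$, Jensen's inequality gives
$$
\begin{aligned}
2H(\tilde X_{2i})-H(\tilde Y_i)&=H(\tilde Y_i)+2H(\tilde X_{2i}|\tilde Y_i)\\
&\le\sum_{y:\,p(y)>0}p(y)\log\frac{d_y^2}{p(y)}\le\log5.
\end{aligned}
$$
Adding (15) to twice (16) yields
$$k(t+2\log m)-o(k)\le n\log15.$$
For $m=3^{t+1}$, we have $t+2\log m=(t+1)\log18-1$, which is the claimed bound. ∎
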